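# Sharp Threshold for Label Recovery in Generalized Linear Model with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

When responses and covariates are stored separately, the correspondence between them can be lost. We study its exact recovery in a generalized linear model with $n$ units, $m$ responses and $p$ covariates, where both the permutation and the coefficient matrix are unknown. For sub-Gaussian random designs, we show that the joint maximum likelihood estimator has the same sharp threshold and error exponent as the best estimator that knows the coefficients. The result covers Gaussian, binomial and Poisson responses. For Gaussian and logistic regression it allows up to $o(n\log n)$ unknown coefficients, and a Gaussian example shows that this order cannot be increased. For fixed designs, we give a single gap condition which, for well-conditioned designs and bounded natural parameters, is weaker than the hypotheses of Fang and Li (2022). The threshold extends to responses that are missing completely at random.

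## 1 Introduction

Regression needs to know which response goes with which covariate vector. This information is often absent in record linkage and is removed on purpose in anonymized data. Restoring it is the broken sample problem of DeGroot and Goel (1980). Since linked files commonly contain binary answers and counts, we consider the generalized linear model (GLM)
$$Y=\Pi^\sharp Y^\sharp .$$
Here $\Pi^\sharp$ is an unknown permutation matrix. The entries of $Y^\sharp\in\mathbb R^{n\times m}$ follow an exponential family with natural parameters $XB^\sharp$, where $X\in\mathbb R^{n\times p}$ is observed. We ask how much harder it is to recover $\Pi^\sharp$ when $B^\sharp$ is also unknown.

**Related work.** Linear models were studied by Unnikrishnan et al. (2018) and Pananjady et al. (2018), and with several responses by Zhang et al. (2022). For one response, Gaussian design and $p=o(n)$, Lufkin et al. (2024) located the exact recovery threshold at signal-to-noise ratio $n^4$.

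When the joint law of a pair is known, the task is called database alignment. Cullina et al. (2018) found its threshold for finite alphabets, and Dai et al. (2019) found it for Gaussian laws. Wang and Hu (2026b) attain the latter threshold for an unknown, weakly correlated Gaussian law when $(m+p)^2=o(n\log n)$. They allow an unknown noise covariance, which we do not, but their results require Gaussian data.

For GLMs, Wang et al. (2020) treat one response. The closest work is Fang and Li (2022). Their Theorem 4.3 gives sufficient conditions for the joint maximum likelihood (ML) estimator to succeed when $p=O(n^a)$ with $a<1/2$. Their Corollary 4.4 asks for $m\gg\max_i\|x_i\|^2\log n$, which means $m\gg p\log n$ under their design assumptions.

| | Responses | Dimensions | Guarantee |
|---|---|---|---|
| Lufkin et al. (2024) | Gaussian | $m=1$, $p=o(n)$ | sharp threshold |
| Wang and Hu (2026b) | Gaussian, weak correlation | $(m+p)^2=o(n\log n)$ | sharp threshold |
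| Fang and Li (2022) | GLM | $p=O(n^a)$, $a<1/2$ | sufficient conditions |
| This paper | GLM | up to $mp=o(n\log n)$ | sharp threshold and error exponent |

*Table 1: Exact recovery with unknown coefficients.*

**Contributions.** Our main result, Theorem 4.1, shows that the estimator of Fang and Li attains the threshold and error exponent of the problem with known $B^\sharp$. It needs no bound on the number of permuted labels, no weak correlation, and no Gaussian assumption on the design. In logistic regression with Gaussian covariates and coefficients, the critical $m$ is an explicit multiple of $\log n$ for all $\log n\ll p\ll n/\log n$. We also show that the dimension range is of optimal order, and we weaken the hypotheses of their fixed design theorem.

**Outline.** Section 2 defines the model. Sections 3 and 4 treat known and unknown $B^\sharp$, Section 5 treats missing responses, and Section 6 concludes. Proofs are in the appendices.

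## 2 Permutation Problem

### 2.1 Toy example

A registry lists $p$ attributes of $n$ people, and an anonymized survey lists their answers to $m$ yes/no questions. Suppose that the attributes are standard normal and the answers follow logistic regressions with independent $N(0,1/p)$ coefficients. For $\log n\ll p\ll n/\log n$, Corollary 4.2 shows that all respondents become identifiable at roughly $20\log n$ questions. Keeping the coefficients secret does not change this number to first order.

### 2.2 Model

Let $\psi$ be a fixed smooth function on $\mathbb R$ with $\psi''>0$. Let
$$f_a(y)=\exp\{ya-w\psi(a)\},\qquad a\in\mathbb R,$$
be probability densities with respect to a common measure. The known weight $w\ge1$ is an inverse variance, a number of trials or an exposure. Fang and Li take $w=1$.

Given $X$, the entries $Y^\sharp[i,l]$ are independent with densities $f_{\lambda_{il}}$, where $\lambda_{il}=x_i^Tb_l^\sharp$. Define
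$$L(\Pi,B)=\sum_{i,l}\big\{Y[i,l]\,x_{\Pi(i)}^Tb_l-w\psi(x_{\Pi(i)}^Tb_l)\big\},\qquad \hat L(\Pi)=\sup_BL(\Pi,B).$$
The joint ML estimator is $\hat\Pi=\arg\max_\Pi\hat L(\Pi)$, and ties count as errors. Its error probability does not depend on $\Pi^\sharp$.

We use the two divergences
$$J(a,a')=\frac{\psi(a)+\psi(a')}2-\psi\Big(\frac{a+a'}2\Big),\qquad D(a',a)=\psi(a')-\psi(a)-\psi'(a)(a'-a),$$
and the identity
$$\sqrt{f_af_{a'}}=e^{-wJ(a,a')}f_{(a+a')/2}.\tag{1}$$

**Notation.** We write $\lambda_i=(\lambda_{il})_{l\le m}$, and $d(\Pi,\Pi')$ is the Hamming distance. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The constants $K\ge2$ and $\delta\in(0,1)$ are fixed, and **we always assume $m,w\le n^K$**. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 3 Recovery Analysis when $B^\sharp$ is known

### 3.1 Lower bound for permutation recovery

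For random designs we assume the following.

- **C0.** $|\psi'''|\le K\psi''$.
- **C1.** The $x_i$ are i.i.d., $\mathbb Ex_ix_i^T=I_p$, and $\mathbb E\exp\{(u^Tx_i)^2/K^2\}\le2$ for all unit vectors $u$.
- **C2.** $\|b_l^\sharp\|\le K$ for all $l$.

Condition C0 holds for the Gaussian, binomial and Poisson families. Condition C1 allows an intercept and discrete covariates. Strong signals are represented by large $w$.

**Information.** For independent covariate vectors $x,x'$, let
$$\mathcal I=-\log\mathbb E\exp\Big\{-2w\sum_lJ(x^Tb_l^\sharp,x'^Tb_l^\sharp)\Big\}.$$
This is the order-two cycle mutual information of Cullina et al. (2018). The next theorem adapts their converse to our model.

**Theorem 3.1.** *Assume C0–C2, let $\Pi^\sharp$ be uniformly distributed, and consider any estimator that may use $B^\sharp$.*

*(a) If $\limsup\mathcal I/\log n<2$, its error probability tends to one.*

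*(b) If $\mathcal I/\log n\to\alpha\in(2,\infty)$, its error probability is at least $n^{2-\alpha-o(1)}$.*

### 3.2 Examples

**Example 3.1.** If $\psi(a)=a^2/2$ and $x_i\sim N(0,I_p)$, then $\mathcal I=\frac12\log\det(I_m+wB^{\sharp T}B^\sharp)$.

**Example 3.2.** Let $w=1$ and $x_i\sim N(0,I_p)$. Let $B^\sharp$ have i.i.d. $N(0,\sigma^2/p)$ entries, with $\sigma>0$ fixed and $p/\log n\to\infty$. If $m=O(\log n)$, then $\mathcal I/m$ converges in probability to
$$c_\psi=-\log\mathbb Ee^{-2J(G,G')},\qquad G,G'\text{ i.i.d. }N(0,\sigma^2).$$
For Gaussian, Bernoulli and Poisson responses, $c_\psi$ equals, respectively,
$$\tfrac12\log(1+\sigma^2),\qquad \log\frac2{1+(\mathbb E\operatorname{sech}(G/2))^2},\qquad-\log\mathbb Ee^{-(e^{G/2}-e^{G'/2})^2}.$$

## 4 Recovery Analysis when $B^\sharp$ is unknown

### 4.1 Scenario 1: random design

We consider three regimes.

- **R1.** $\psi''$ is bounded and $mp=o(n)$.
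- **R2.** $\psi''$ and $w$ are bounded, $m=o(n)$, $p=o(n/\log n)$ and $mp=o(n\log n)$.
- **R3.** $mp\le n^{1-\delta}$.

Regimes R1 and R2 apply to Gaussian and binomial responses. Regime R3 also applies to Poisson responses.

**Theorem 4.1.** *Assume C0–C2 and one of R1–R3. If $\mathcal I\ge\alpha\log n$ for a constant $\alpha>2$, then for every $\Pi^\sharp$,*
$$P(\hat\Pi\ne\Pi^\sharp)\le n^{2-\alpha+o(1)}.$$

By Theorem 3.1, neither the threshold $2\log n$ nor the exponent can be improved, even with knowledge of $B^\sharp$. When $\hat\Pi=\Pi^\sharp$, the fitted coefficients are exactly those computed from correctly labeled data. With $m=1$, Example 3.1 and R1 recover the threshold $n^4$ of Lufkin et al. for $p=o(n)$.

**Corollary 4.2.** *In Example 3.2, assume C0. Let $p=o(n/\log n)$ if $\psi''$ is bounded, and $p\le n^{1-\delta}$ otherwise. Put $m^*=2\log n/c_\psi$.*

*If $(1+\delta)m^*\le m\le n^K$, then $P(\hat\Pi\neq\Pi^\sharp)\to0$. If $m\le(1-\delta)m^*$ and $\Pi^\sharp$ is uniform, every estimator fails with probability tending to one.*

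The order $n\log n$ in R2 cannot be increased. Wang and Hu (2026b, Proposition 3) state an analogue of the next result for an unknown rotation with $m=p$.

**Proposition 4.3.** *In Example 3.1, let $w=1$, $p\le n$, $\min(m,p)/\log n\to\infty$ and $mp/(n\log n)\to\infty$. Fix $\alpha>2$. Let $\Pi^\sharp$ be uniform, and let $B^\sharp$ have i.i.d. $N(0,2\alpha\log n/(mp))$ entries.*

*With probability tending to one, C2 holds and $\mathcal I=(\alpha+o(1))\log n$. Nevertheless, every estimator based on $(X,Y)$ fails with probability tending to one.*

### 4.2 Scenario 2: fixed design

Let $X$ be deterministic of rank $p$. We do not assume C0–C2 here. Put
$$\nu=\max_ix_i^T(X^TX)^{-1}x_i,\qquad\lambda_{\max}=\max_{i,l}|\lambda_{il}|,\qquad V=\sup_{|a|\le\lambda_{\max}+2}\max\{\psi''(a),1/\psi''(a)\}.$$

**Information Gap.** We measure the separation of $\Pi$ from $\Pi^\sharp$ by
$$\Gamma(\Pi)=\inf_B\,w\sum_{i,l}J(\lambda_{\Pi^\sharp(i)l},x_{\Pi(i)}^Tb_l).$$

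**Theorem 4.4.** *Suppose that $(1+\lambda_{\max})V=n^{o(1)}$ and $p\nu\le n^{-\delta}$. Suppose also that every $\Pi\ne\Pi^\sharp$, with $h=d(\Pi,\Pi^\sharp)$, satisfies*
$$\Gamma(\Pi)\ge(1+\delta)h\log n+n^\delta mp\min\{1,\nu h\}.\tag{2}$$
*Then $P(\hat\Pi\ne\Pi^\sharp)=O(n^{-\delta})$.*

For instance, if $\nu\le Cp/n$ and $\Gamma(\Pi)\ge cmh$, condition (2) holds once $m\ge C\log n$ and $p\le n^{1/2-\delta}$.

**Proposition 4.5.** *Let $w=1$. Suppose that $\lambda_{\max}$ and the design constant $\gamma_{1p}$ of Fang and Li (2022) are bounded. Then the hypotheses of their Theorem 4.3 imply those of Theorem 4.4 with $\delta=1/5$. Their hypotheses also force $m\ge cp^3\log^3n$ and $p\le Cn^{1/4}$.*

### 4.3 Remarks

Like Fang and Li and Lufkin et al., we treat near and far permutations separately. For near permutations, we show that fitting $B$ has a negligible effect on the likelihood ratio. This uses the leave-one-out method (El Karoui et al., 2013), which Zhang and Li (2020) applied to shuffled linear regression.

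For far permutations, we split the moved labels into three classes, as Pananjady et al. do. Within a class we dominate all candidate densities by one mixture, so no union bound over permutations is needed. Wang and Hu (2026a,b) use related separations of true and false pairs for Gaussian data.

We control the supremum over $B$ by bracketing, in the spirit of Wong and Shen (1995), at a cost of order $mp\log n$. To remove the logarithm under R2, we encode an almost optimal $B$ by a short run of stochastic gradient ascent. This combines sample compression (Littlestone and Warmuth, 1986) with a standard recursion (Nemirovski et al., 2009).

## 5 Extension to Missing Observation Case

Let $Y[i,l]$ be observed only when $E_{il}=1$, where the $E_{il}$ are i.i.d. Bernoulli($q$) and independent of the data. The sum defining $L$ now runs over observed entries, and we set
$$\mathcal I=-\log\mathbb E\rho(x,x')^2,\qquad\rho(x,x')=\prod_l\Big(1-q+qe^{-wJ(x^Tb_l^\sharp,\,x'^Tb_l^\sharp)}\Big).$$
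For $q=1$ this is the earlier definition.

**Theorem 5.1.** *Theorem 3.1 remains true if $q\le1-1/K$. Theorem 4.1 remains true under R1 if $q\ge1/K$, and under R3 if $q=n^{-o(1)}$. For fixed $q\in(0,1)$, Corollary 4.2 holds with $c_\psi=-\log\mathbb E(1-q+qe^{-J(G,G')})^2$.*

## 6 Conclusion

In regimes R1–R3, unknown coefficients change neither the threshold nor the error exponent for exact label recovery. Our results concern the global ML estimator and do not give a polynomial-time algorithm. We also leave open the optimal range of $p$ when $m=o(\log^2n)$, and whether the factor $n^{-\delta}$ in R3 can be removed for Poisson responses.

---

**Conventions for the appendices.** Relabel the responses so that $\Pi^\sharp$ is the identity $\mathbf I$. For a permutation $\pi$, let $S$ be its set of moved indices and $h=|S|$. At most $n^h$ permutations have a given $h$.

We fix an arbitrarily large $A$, and "w.h.p." means with probability $1-O(n^{-A})$. Constants may depend on $A$. Appendices C–E carry the mask $E$, so they also prove Theorem 5.1.

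Let $o_i$ be the observed part of response row $i$, including its mask. At natural parameter $a\in\mathbb R^m$, its density is $F_a(o_i)=\prod_lf_{a_l}(y_{il})^{E_{il}}$, with the law of the mask absorbed in the base measure. "Unit $i$" means $(x_i,o_i)$.

## A Explanation of the Examples

**Example 3.1.** Here $J(a,a')=(a-a')^2/8$ and $B^{\sharp T}(x-x')\sim N(0,2B^{\sharp T}B^\sharp)$. A Gaussian integral gives the formula.

**Example 3.2 and Corollary 4.2.** The singular values of a $p\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. Take $k=O(\log n)$ and $t=(p\log n)^{1/4}$. Then the Gram matrix of $k$ given columns of $B^\sharp$ has, w.h.p., all eigenvalues in $\sigma^2[1-\eta,1+\eta]$, where $\eta\to0$.

The density of the corresponding $k$ natural parameters is at most $e^{o(k)}$ times that of $N(0,\sigma^2(1+\eta)I_k)$. It is at least $e^{-o(k)}$ times that of $N(0,\sigma^2(1-\eta)I_k)$. Since $c_\psi$ is continuous in $\sigma$, these columns have information $k(c_\psi+o(1))$. The same argument works for fixed $q$.

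For $m=O(\log n)$, the corollary now follows from Theorem 3.1 and from Theorem 4.1 under R1 or R3. For larger $m$, split the columns into blocks of size $\Theta(\log n)$, each with information at least $(K+4)\log n$. Apply Theorem 4.1 to the worst block for each $n$. It shows that $\mathbf I$ uniquely maximizes each block's profile likelihood, except with probability $n^{-K-1}$ per block. Since $\hat L$ is the sum of these profile likelihoods, a union bound completes the proof. ∎

**Proposition 4.3.** Put $\tau^2=2\alpha\log n/(mp)$. With probability tending to one, $\|B^\sharp\|^2\le C\tau^2(m+p)\to0$ and $\|B^\sharp\|_F^2\sim2\alpha\log n$. Example 3.1 gives the first claim.

Given $X$ and $\Pi^\sharp=\Pi$, the columns of $Y$ are i.i.d. $N(0,I_n+\tau^2\Pi XX^T\Pi^T)$. Compare this law with $N(0,I_n)$ and use $t-\log(1+t)\le t^2/2$. The mutual information between $\Pi^\sharp$ and $(X,Y)$ is then at most
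$$\tfrac14m\tau^4\,\mathbb E\|X^TX\|_F^2=\tfrac14m\tau^4np(n+p+1)\le\frac{3\alpha^2n^2\log^2n}{mp}=o(\log n!).$$
Fano's inequality gives the second claim. ∎

## B On the Information Gaps: Proposition 4.5

Fang and Li assume that $X$ has bounded entries and that, for every unit vector $b$, at least $n/\gamma_{1p}$ rows satisfy $x_i^Tb\ge c_1$. Hence $X^TX\succeq cnI_p$, $\max_i\|x_i\|^2\asymp p$ and $\nu\le Cp/n$. Put
$$\Delta_l=\inf_b\sum_iD(x_{\pi(i)}^Tb,\lambda_{il}),\qquad\Xi_l=\sum_i(\lambda_{il}-\lambda_{\pi(i)l})^2,$$
and let $\Delta,\Xi$ be their sums over $l$. Note that $\Delta_l\le C\Xi_l\le Ch$.

Both their gap at $B^\sharp$ and their partial variance are of order $\Xi$. After absorbing bounded mean and variance factors, their hypotheses give the following, with $K'$ large and $h_c\asymp n/(p\log n)$:
$$\Delta\ge K'\sqrt p\,\max\{\sqrt{(n+mp)mn\log n},\ n\log n\}\qquad(h>h_c),\tag{3}$$
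$$\Xi\ge K'h\max\{\log n,\ mp/\sqrt n\}\qquad(h\le h_c).\tag{4}$$
Take $h=\lfloor h_c\rfloor+1$ in (3) and use $\Delta\le Cmh$. This gives $m\ge cp^3\log^3n$ and $n\ge cp^4\log^3n$. In particular, $p\nu\le Cn^{-1/2}$.

**Case $h>h_c$.** For $t>0$,
$$D(\lambda+t,\lambda)=\int_0^t(t-u)\psi''(\lambda+u)\,du,\qquad2J(\lambda,\lambda+t)=\int_0^t\min(u,t-u)\psi''(\lambda+u)\,du.$$
Let $\lambda$ be bounded. For $t\le2$, both integrals are of order $t^2$. For $t>2$, split them at $u=1$, and use $t-u\le t\min(u,t-u)$ for $u\ge1$. In either case $D\le C(1+|t|)J$, and the same holds for $t<0$.

Fix a column. If $\|b\|\le(\lambda_{\max}+1)/c_1$, all $|x_j^Tb|$ are at most $C\sqrt p$, so the column's sum of $J$'s is at least $c\Delta_l/\sqrt p$. Otherwise $cn$ rows have $x_j^Tb\ge\lambda_{\max}+1$, and the sum is at least $cn\ge c\Delta_l$. Thus $\Gamma\ge c\Delta/\sqrt p$, and (3) implies (2).

**Case $h\le h_c$.** Let $u=X(b-b_l^\sharp)$. Since $\nu h\to0$, we have $\sum_{i\in S}u_i^2\le\|u\|^2/2$. If $\|u\|\le\nu^{-1/2}$, then all $|u_i|\le1$, and the column's sum of $J$'s is at least
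$$c\Big(\sum_{i\notin S}u_i^2+\frac{\Xi_l}2-\sum_{i\in S}u_i^2\Big)\ge\frac{c\,\Xi_l}2.$$
If $\|u\|>\nu^{-1/2}$, monotonicity of $J$ along rays shows that the unmoved rows alone contribute at least $c/\nu\ge c\Xi_l$. Thus $\Gamma\ge c\Xi$. Since $n^{1/5}p\nu=o(p/\sqrt n)$, (4) implies (2). ∎

## C Proof of Results when $B^\sharp$ is Known: Theorem 3.1

The trace bounds and the second moment scheme below are those of Cullina et al. Let $\phi_x=(F_{B^{\sharp T}x})^{1/2}$. By (1), $\rho(x,x')=\langle\phi_x,\phi_{x'}\rangle$. The positive operator $\mathcal A=\mathbb E\,\phi_x\otimes\phi_x$ satisfies $\operatorname{tr}\mathcal A^2=e^{-\mathcal I}$. Therefore
$$\|\mathcal A\|\le e^{-\mathcal I/2},\qquad\mathbb E[\rho(x_1,x_2)\cdots\rho(x_k,x_1)]=\operatorname{tr}\mathcal A^k\le e^{-k\mathcal I/2}\quad(k\ge2).\tag{5}$$
Let $Z_{ij}$ be the log-likelihood ratio, at $B^\sharp$, of the transposition $(ij)$ against $\mathbf I$. In both parts of the theorem, $\mathcal I=O(\log n)$.

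**One transposition.** Fix $x_1,x_2$ and write $\rho=\rho(x_1,x_2)$. Let $Q$ be the law under which $o_1,o_2$ are i.i.d. with density $\phi_{x_1}\phi_{x_2}/\rho$. Then $Z_{12}$ is symmetric under $Q$, and $dP/dQ=\rho^2e^{-Z_{12}/2}$. By Jensen's inequality,
$$P(Z_{12}\ge0\mid x_1,x_2)\ge\tfrac12\rho^2\exp\big\{-\tfrac12(\operatorname{Var}_QZ_{12})^{1/2}\big\}.\tag{6}$$

Restrict to the event that $\rho^2\ge e^{-\mathcal I}/4$ and all $|\lambda_{1l}|,|\lambda_{2l}|$ are at most $C\sqrt{\log n}$. For large $C$, this event carries at least half of $\mathbb E\rho^2$. Put
$$u_l=wJ(\lambda_{1l},\lambda_{2l}),\qquad k_l=-\log(1-q+qe^{-u_l}),\qquad q_l=qe^{k_l-u_l}.$$
Under $Q$, the coordinates are independent. Coordinate $l$ is observed with probability $q_l$, and it then has density $f_a$ with $a=(\lambda_{1l}+\lambda_{2l})/2$.

We have $w\{D(\lambda_{1l},a)+D(\lambda_{2l},a)\}=2u_l$, and C0 gives $D(a+t,a)\ge c\psi''(a)t^2/(1+|t|)$. So the log-likelihood ratio of an observed coordinate has mean of modulus at most $2u_l$. Its variance is $w\psi''(a)(\lambda_{1l}-\lambda_{2l})^2\le Cu_l\sqrt{\log n}$. Hence
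$$\operatorname{Var}_QZ_{12}\le C\sum_l\big\{q_lu_l\sqrt{\log n}+q_l(1-q_l)u_l^2\big\}.$$

Concavity of $k_l$ as a function of $u_l$ gives $q_lu_l\le k_l$. The second term vanishes if $q=1$. Otherwise it is at most $Kqe^{-u_l}u_l^2\le2Kq(1-e^{-u_l})\le2Kk_l$. Since $\sum_lk_l=\log(1/\rho)=O(\log n)$, the variance is $O(\log^{3/2}n)$. Combining (6) with the Chernoff upper bound gives
$$P(Z_{12}\ge0)=e^{-\mathcal I}n^{o(1)}.$$

**Two transpositions.** We have
$$P(Z_{12}\ge0\mid x_1,o_1)\le\mathbb E[e^{Z_{12}/2}\mid x_1,o_1]=(\mathcal A\phi_{x_1})(o_1)/\phi_{x_1}(o_1).$$
Squaring and integrating gives $P(Z_{12}\ge0,Z_{13}\ge0)\le\operatorname{tr}\mathcal A^3$.

Let $N=\#\{i<j:Z_{ij}\ge0\}$ and $\beta=n^2e^{-\mathcal I}$. By (5),
$$\mathbb EN=\beta n^{o(1)},\qquad\operatorname{Var}N\le\mathbb EN+\beta^{3/2}.$$

In case (a), $N\to\infty$ in probability. The posterior mass of the true permutation is at most $1/(N+1)$. So for each $t>0$, any estimator succeeds with probability at most $t+P(1/(N+1)>t)=t+o(1)$.

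In case (b), $P(N\ge1)\ge(\mathbb EN)^2/\mathbb EN^2\ge\beta n^{-o(1)}$. When $N\ge1$, the Bayes rule with uniform tie-breaking errs with probability at least $1/2$. ∎

## D Proof of Results when $d(\Pi,\Pi^\sharp)$ is Small

### D.1 Design and noise

We treat both designs through common parameters.

For **fixed design**, reparametrize so that $X^TX=nI_p$, and set
$$\kappa=C(1+\lambda_{\max})V\log n,\qquad r=(\nu n)^{-1/2},\qquad s=n^{-\delta/2},\qquad h_0=\lfloor s/\nu\rfloor.$$

For **random design**, let $\lambda_{\max}$ denote $C\sqrt{\log n}$, which bounds all $|\lambda_{il}|$ w.h.p. Let $\kappa=C$ under R1 and R2, and $\kappa=q^{-1}e^{C\sqrt{\log n}}$ under R3. Let $\xi=mp/n$ under R1 and R3. Under R2, let
$$\xi=\Big(\frac{m(p+\log n)}{n\log n}\Big)^{1/2}+\frac{p\log n}n+\frac1{\log n}.$$
Then $\xi\to0$. Set
$$\zeta=\max\{\sqrt\xi,\ (\kappa^{10}\log n)^{-1}\},\quad r=1,\quad\nu=C(p+\log n)/n,\quad s=C\sqrt\zeta,\quad h_0=\lfloor\zeta n\rfloor.$$

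Let $\mathcal U=\mathbb R$ under R1 and R2, and $\mathcal U=[-\lambda_{\max}-1,\lambda_{\max}+1]$ otherwise. In every case $\psi''\le\kappa/2$ on $\mathcal U$, and
$$\kappa=n^{o(1)},\qquad\nu\le s,\qquad\kappa^5s\to0,\qquad\kappa^4(p+\log n)=o(nr^2).\tag{7}$$

**Design.** W.h.p., for all $i$, $l$ and $|S|\le h_0$,
$$\|X\|^2\le\kappa n,\qquad\|x_i\|^2\le\nu n,\qquad\|X[S,:]\|^2\le sn,\tag{8}$$
$$\sum_{i\notin S}E_{il}D(x_i^T(b+u),x_i^Tb)\ge n\|u\|^2/\kappa\qquad\text{if }\|b-b_l^\sharp\|\le r,\ \|u\|\le r.\tag{9}$$

For fixed design, (8) is immediate. Since $r\|x_i\|\le1$, the left side of (9) is at least $(1-s)n\|u\|^2/(2V)$.

For random design, C1 and a $1/2$-net of the sphere give $\|X[S,:]\|^2\le C(|S|+p+t)$ with probability at least $1-e^{-t}$. A union bound gives (8).

Next, fix a radius $K'$. By the Paley–Zygmund and Markov inequalities, each set
$$\{x:\ \tfrac12\le|x^Tv|\le C,\ |x^Tb|\le C\},\qquad\|v\|=1,\ \|b\|\le K',\tag{10}$$
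has probability at least $c$. These sets form a class of VC dimension $O(p)=o(nq)$. By the Vapnik–Chervonenkis inequality, w.h.p. each of them contains at least $cnq$ of the rows observed in any given column. Since $h_0=o(nq)$, this proves (9). For $q=1$ it also gives the lower bound $cn\|u\|^2$ for all $\|b\|,\|u\|\le K'$.

**Noise.** Condition on $(X,E)$ and let $\varepsilon_{il}=E_{il}(y_{il}-w\psi'(\lambda_{il}))$. Then $\log\mathbb Ee^{t\varepsilon_{il}}\le wD(\lambda_{il}+t,\lambda_{il})$. Under R1 and R2, this is at most $w\kappa t^2/2$ for all $t$.

In the other cases, we work on the event that all $|\varepsilon_{il}|\le w\kappa/2$. This event holds w.h.p., by taking $t=\pm1$. Treating $|t|\le1$ and $|t|>1$ separately gives
$$\mathbb E\big[e^{t\varepsilon_{il}}\mathbf 1\{|\varepsilon_{il}|\le w\kappa/2\}\big]\le e^{w\kappa t^2/2}\qquad\text{for all }t.$$

It follows that, for a fixed linear map $M$, outside a further event of probability $e^{-t}$,
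$$\|M\varepsilon\|^2\le4w\kappa(\|M\|_F^2+t\|M\|^2).\tag{11}$$
Indeed, as in Hsu et al. (2012), write $e^{a\|M\varepsilon\|^2/2}=\mathbb E_ge^{\sqrt a\langle g,M\varepsilon\rangle}$ with $g$ standard normal. For $a=1/(2w\kappa\|M\|^2)$, the expectation on the above event is at most $e^{aw\kappa\|M\|_F^2}$. Markov's inequality gives (11).

**Curvature.** Let $\ell$ be the log-likelihood of column $l$, either under a permutation with $h\le h_0$ or under $\mathbf I$ with one unit deleted. Put $\gamma=nw/\kappa$. For $b,u$ as in (9),
$$\ell(b+u)\le\ell(b)+\langle\nabla\ell(b),u\rangle-\gamma\|u\|^2.$$
If $\|\nabla\ell(b)\|<\gamma r$, concavity shows that $\ell$ has a maximizer $\hat b$ within distance $r$ of $b$. Any maximizer within that distance satisfies
$$\|\hat b-b\|\le\|\nabla\ell(b)\|/\gamma,\qquad\ell(\hat b)-\ell(b)\le\|\nabla\ell(b)\|^2/(4\gamma).\tag{12}$$

### D.2 Comparison with the likelihood at $B^\sharp$

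Put
$$Z(\pi)=L(\pi,B^\sharp)-L(\mathbf I,B^\sharp),\qquad H(\pi)=w\sum_{i,l}E_{il}J(\lambda_{il},\lambda_{\pi(i)l}).$$
By (1),
$$\mathbb E[e^{Z(\pi)/2}\mid X,E]=e^{-H(\pi)}.\tag{13}$$

**Lemma D.1.** *Fix $\eta\in(0,1)$. W.h.p., every $\pi$ with $2\le h\le h_0$ satisfies*
$$\hat L(\pi)-\hat L(\mathbf I)\le Z(\pi)+\eta\{H(\pi)+h\log n\}+C\eta^{-1}\kappa\omega h.$$
*For fixed design, $\omega=C\kappa^4\nu(mp+\log n)$. For random design, $\omega$ is deterministic and $\kappa\omega=o(\log n)$.*

*Proof.* All the bounds below hold simultaneously w.h.p.

**Step 1: estimation errors.** Let $\hat B$ maximize $L(\mathbf I,\cdot)$, and let $\hat B^{(i)}$ be the maximizer with unit $i$ deleted. Objects computed without unit $i$ are set to zero when they are not uniquely defined. They are thus always independent of that unit.

Apply (11) to the score at $B^\sharp$, both by columns and as a whole. By (7) and (12), the maximizers exist, and by (9) they are unique. Moreover,
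$$\|\hat b_l-b_l^\sharp\|^2\le\frac{C\kappa^4(p+\log n)}{nw}=o(r^2),\qquad\|\hat B-B^\sharp\|_F^2\le\frac{C\kappa^4(mp+\log n)}{nw}.\tag{14}$$
The same bounds hold for each $\hat B^{(i)}$.

**Step 2: prediction of a deleted unit.** We choose $\omega\ge\kappa^2\nu(m+\log n)$ so that
$$w\|(\hat B^{(i)}-B^\sharp)^Tx_i\|^2\le\omega\quad\text{for all }i.\tag{15}$$
For fixed design, the stated $\omega$ works by (8) and (14).

For random design, let $W$ be any matrix independent of $x_i$. By C1 and Jensen's inequality, w.h.p.
$$\|W^Tx_i\|^2\le C\|W\|_F^2\log n.\tag{16}$$
Under R1 and R3, we may therefore take $\omega=C\kappa^4(mp+\log n)(\log n)/n$.

Under R2, we first separate the linear term. Put
$$u_l=\Big(w\sum_{j\ne i}\psi''(\lambda_{jl})x_jx_j^T\Big)^{-1}\sum_{j\ne i}x_j\varepsilon_{jl},\qquad t_{jl}=x_j^Tu_l,\qquad Q_l=\sum_jt_{jl}^4.$$
By (9), the inverted matrix is at least $cnI_p$. So $t_{jl}$ is a linear form in the noise of column $l$, with squared coefficient norm at most $C\nu$. Hence $\mathbb E[Q_l\mid X]\le Cn\nu^2$, and (11) gives
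$$\sum_lt_{il}^2\le C\nu(m+\log n),\qquad\|u_l\|^2\le C\nu,\qquad\max_jt_{jl}^2\le C\nu\log n.$$
The last two bounds give $Q_l\le Cn\nu^2\log n$. The $Q_l$ are independent given $X$. Bernstein's inequality, applied after truncation at this level, yields $\sum_lQ_l\le Cn\nu^2(m+\log^2n)$.

Since $\psi'''$ is bounded, the deleted-unit score at $b_l^\sharp+u_l$ has norm at most $C\sqrt{nQ_l}$. By (12),
$$\sum_l\|\hat b_l^{(i)}-b_l^\sharp-u_l\|^2\le C\nu^2(m+\log^2n)=o(1).$$
This remainder is independent of $x_i$. By (16), the bound (15) holds with
$$\omega=C\nu(m+\log n)+C\nu^2(m+\log^2n)\log n=o(\log n).$$

**Step 3: restoring the deleted unit.** The values $x_i^T\hat b_l^{(i)}$ lie in $\mathcal U$. For fixed design this follows from (14), and under R3 it follows from $\omega\to0$.

The full score at $\hat b_l^{(i)}$ is $x_iv_{il}$, where $v_{il}=E_{il}(y_{il}-w\psi'(x_i^T\hat b_l^{(i)}))$. By (11), (15) and $\kappa^3\nu\le1$,
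$$\|\varepsilon_i\|^2+\|v_i\|^2\le Cw\kappa(m+\log n)+Cw\kappa^2\omega\le\frac{Cw\omega}{\kappa\nu}.$$
By (12), for all $i,j$,
$$\|(\hat B-\hat B^{(i)})^Tx_j\|\le\kappa\nu\|v_i\|/w.\tag{17}$$

Let $e_j=(\hat B-B^\sharp)^Tx_j$. Taking $i=j$ in (17) and using (15) gives $w\|e_j\|^2\le C\omega$. Applying (17) again gives $w\|(\hat B^{(i)}-B^\sharp)^Tx_j\|^2\le C\omega$ for all $i,j$.

Given $(X,E)$, the vector $(\hat B^{(i)}-B^\sharp)^Tx_j$ is independent of $\varepsilon_i$. Bound its inner product with $\varepsilon_i$ by (11), and bound the rest of $\langle\varepsilon_i,e_j\rangle$ by (17). We obtain, for all $i,j$,
$$w\|e_j\|^2\le C\omega,\qquad|\langle\varepsilon_i,e_j\rangle|\le C(\sqrt{\kappa\omega\log n}+\omega).\tag{18}$$
As before, the fitted values $\hat\lambda_{il}=x_i^T\hat b_l$ lie in $\mathcal U$.

**Step 4: plugging in $\hat B$.** Let $d_{il}=wE_{il}(\psi'(\lambda_{il})-\psi'(\lambda_{\pi(i)l}))$. On $\mathcal U$ we have $(\psi'(a')-\psi'(a))^2\le2\kappa D(a',a)$. Applying this at the midpoint gives $(\psi'(a')-\psi'(a))^2\le8\kappa J(a,a')$. Hence $\sum_i\|d_i\|^2\le8\kappa wH(\pi)$.

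Use concavity for the wrongly matched terms and $\psi''\le\kappa$ for the correctly matched ones. Then (18) gives
$$\begin{aligned}L(\pi,\hat B)-L(\mathbf I,\hat B)-Z(\pi)&\le\sum_{i\in S}\big\{\langle\varepsilon_i+d_i,e_{\pi(i)}\rangle-\langle\varepsilon_i,e_i\rangle+w\kappa\|e_i\|^2\big\}\\&\le Ch(\sqrt{\kappa\omega\log n}+\kappa\omega)+C\sqrt{\kappa\omega hH(\pi)}.\end{aligned}\tag{19}$$

**Step 5: refitting under $\pi$.** Since $\nabla L(\mathbf I,\hat B)=0$,
$$G:=\nabla L(\pi,\hat B)=\sum_{i\in S}\big\{(x_{\pi(i)}-x_i)\varepsilon_i^T+x_{\pi(i)}(d_i+d_i')^T+x_i(d_i'')^T\big\},$$
where
$$d'_{il}=wE_{il}(\psi'(\lambda_{\pi(i)l})-\psi'(\hat\lambda_{\pi(i)l})),\qquad d''_{il}=wE_{il}(\psi'(\hat\lambda_{il})-\psi'(\lambda_{il})).$$
The noise term is a linear map of $\varepsilon$ with $\|M\|_F^2\le4mh\nu n$ and $\|M\|^2\le4sn$. Apply (11) with $t=(A+2)h\log n$, take a union bound over $\pi$, and use (8) and (18). This gives
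$$\|G\|_F^2\le Cw\kappa nh(m\nu+s\log n)+Csnw\{\kappa H(\pi)+\kappa^2h\omega\}.$$

We next check that each column satisfies $\|G_l\|<\gamma r$.

- For fixed design, all entries of $\varepsilon,d,d',d''$ are $O(w\kappa^2)$. So $\|G_l\|\le Cw\kappa^2h\sqrt{\nu n}\le C\kappa^3s\,\gamma r$.
- For random design, (8), (11) and (14) bound the norms of all columns of these arrays by $Cw\kappa^{3/2}\sqrt n$. So $\|G_l\|\le C\kappa^{5/2}\sqrt s\,\gamma r$.

Both bounds are $o(\gamma r)$ by (7). Thus (12) applies, and
$$\hat L(\pi)-L(\pi,\hat B)\le\|G\|_F^2/(4\gamma)\le Ch\omega+C\kappa^2s\{H(\pi)+h\log n\}.$$
Add (19) and apply the arithmetic–geometric mean inequality. ∎

## E Proof of Results without any Knowledge of $B^\sharp$ and $\Pi^\sharp$

### E.1 Envelopes

Under a wrong permutation, the supremum over $B$ may be approached only at infinity. The following lemma therefore puts no bound on $B$.

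**Lemma E.1.** *There is a nonrandom set $\mathcal Y\subset\mathbb R$ that contains all responses w.h.p. and has the following property.*

*Fix $z_j\in\mathbb R^p$ and $a_j\in\mathbb R^m$ for $j\le n$, and fix a set of $k$ columns. There are at most $e^{Ckp\log n}$ tuples $(g_1,\dots,g_n)$ of nonnegative functions, with $\int g_j\le e^{1/n}$, such that every $B$ supported on these columns has a tuple satisfying*
$$F_{B^Tz_j+a_j}(o)\le g_j(o)$$
*for all $j$ and all $o$ whose observed entries lie in $\mathcal Y$.*

*Proof.* Let $N=n^C$ be a large integer, let $\bar f=\sup_{|a|\le\lambda_{\max}}f_a$, and put
$$\mathcal Y=\{y:\sup_af_a(y)\le N\bar f(y)\}.$$
Let $|\lambda|\le\lambda_{\max}$. For $a>\lambda$, the sets $\{f_a>Nf_\lambda\}$ are nested half-lines, each of $f_\lambda$-probability at most $1/N$. The same holds for $a<\lambda$. So each response lies outside $\mathcal Y$ with probability at most $2/N$.

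Since $\int|\partial_af_a|\le\sqrt{w\psi''(a)}$, we have $\int\bar f\le1+2\lambda_{\max}\sqrt{w\kappa}\le N$. The map $a\mapsto f_a(y)$ is unimodal, so
$$\int_{\mathbb R}\int_{\mathcal Y}|\partial_af_a|\,da\le2\int_{\mathcal Y}\sup_af_a\le2N^2.$$
Cut $\mathbb R$ into $2N^3$ half-open intervals, each carrying at most $1/N$ of this integral. The supremum of $f_a\mathbf 1_{\mathcal Y}$ over any one interval then has integral at most $1+1/N$.

In a free column, the intervals containing the $n$ values $z_j^Tb_l+a_{jl}$ are determined by fewer than $2nN^3$ half-spaces in $\mathbb R^p$. By Sauer's lemma, at most $(2nN^3)^p$ patterns occur. For each choice of patterns, form $g_j$ by multiplying the envelopes in the free columns and the exact densities in the others. Then $\int g_j\le(1+1/N)^m\le e^{1/n}$. ∎

From now on we work on the event that all responses lie in $\mathcal Y$. Let $T\subset[n]$, and suppose that $z_j,a_j$ depend only on $X$ and the units outside $T$. Apply Markov's inequality to $\prod_{i\in T}g_i(o_i)/F_{\lambda_i}(o_i)$ for each tuple. Except with probability $e^{-t}$,
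$$\sup_B\sum_{i\in T}\log\frac{F_{B^Tz_i+a_i}(o_i)}{F_{\lambda_i}(o_i)}\le Ckp\log n+t+1.\tag{20}$$

### E.2 Fixed design: Theorem 4.4

**Situation 1: $h\le h_0$.** We have $H(\pi)\ge\Gamma(\pi)$ and $\nu h<1$. So (2) gives $h\log n\le H(\pi)$ and $\kappa\omega h=o(H(\pi))$. By Lemma D.1,
$$\hat L(\pi)-\hat L(\mathbf I)\le Z(\pi)+3\eta H(\pi).$$
By (13), the right side is nonnegative with probability at most $e^{-(1-3\eta/2)H(\pi)}$. For small $\eta$, this is at most $n^{-(1+\delta/2)h}$. The sum over $\pi$ is $O(n^{-\delta})$.

**Situation 2: $h>h_0$.** By (1),
$$\log(f_a/f_\lambda)=-2wJ(\lambda,a)+2\log(f_{(a+\lambda)/2}/f_\lambda).$$
Apply (20) with $T=[n]$, $k=m$, $z_i=x_{\pi(i)}/2$, $a_i=\lambda_i/2$ and $t=(h+A+1)\log n$. W.h.p., for every $\pi$,
$$\hat L(\pi)-L(\mathbf I,B^\sharp)\le-2\Gamma(\pi)+2h\log n+Cmp\log n.$$
Here $\nu h>n^{-\delta/2}$, so (2) makes the right side negative. Since $\hat L(\mathbf I)\ge L(\mathbf I,B^\sharp)$, the proof is complete. ∎

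### E.3 Random design: Theorem 4.1

Take $A>\alpha$.

**Situation 1: $h\le h_0$.** Decompose $\pi$ into cycles. By (5),
$$\mathbb Ee^{-H(\pi)}=\mathbb E\prod_i\rho(x_i,x_{\pi(i)})\le n^{-\alpha h/2}.$$
On the event of Lemma D.1, an error at $\pi$ requires $Z(\pi)+\eta H(\pi)+2\eta h\log n\ge0$. By (13) and Jensen's inequality, this has probability at most
$$n^{\eta h}\,\mathbb Ee^{-(1-\eta/2)H(\pi)}\le n^{\eta h-(1-\eta/2)\alpha h/2}.$$
For small $\eta$, the sum over $\pi$ is at most $2n^{2+2\eta-(1-\eta/2)\alpha}$. Since $\eta$ is arbitrary, these permutations contribute at most $n^{2-\alpha+o(1)}$.

**Situation 2: $h>h_0$.** Put $\theta=\frac\alpha2\log n-\log(en)$, so that $\theta\asymp\log n$. We will show that w.h.p., for every $\pi\ne\mathbf I$,
$$\hat L(\pi)-L(\mathbf I,B^\sharp)\le-\theta h+C\{\xi n\log n+h\log(en/h)\}.\tag{21}$$
For $h>\zeta n$, we have $\xi n/h\le\sqrt\xi\to0$ and $\log(en/h)=o(\log n)$. The right side of (21) is then negative, which proves the theorem.

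Write $\ell_{ij}(B)=\log\{F_{B^Tx_j}(o_i)/F_{\lambda_i}(o_i)\}$. Fix a set $T$, a set of $k$ columns, a matrix $B_0$ determined by the units outside $T$, and $t\ge1$. We claim that, except with probability $2e^{-t}$, every $B$ that agrees with $B_0$ off these columns satisfies
$$\sum_{i\in T}\ell_{ii}(B)\le C(kp\log n+t),\qquad\sum_{i\in T}\max_{j\notin T}\ell_{ij}(B)\le-\theta|T|+C(kp\log n+t).\tag{22}$$

The first bound is (20). For the second, condition on the units outside $T$. Apply Lemma E.1 with $z_j=x_j$ and $a_j=B_0^Tx_j$ for $j\notin T$. For each tuple, let $g=\sum_{j\notin T}g_j$, so that $\int g\le en$. The units in $T$ are still i.i.d., and (5) gives
$$\mathbb E\sqrt{\frac{g(o_i)}{F_{\lambda_i}(o_i)}}=\mathbb E\langle\sqrt g,\phi_{x_i}\rangle\le\langle\sqrt g,\mathcal A\sqrt g\rangle^{1/2}\le(en)^{1/2}e^{-\mathcal I/4}\le e^{-\theta/2}.$$
For the tuple attached to $B-B_0$, the function $g$ dominates every $F_{B^Tx_j}$ with $j\notin T$. Markov's inequality for the product over $T$, with a union bound over tuples, proves (22).

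Every cycle of length at least two has a proper three-coloring. So $S$ splits into three sets $T$, each with $\pi(T)\cap T=\emptyset$.

**Proof of (21) under R1 and R3.** Take $k=m$ and $t=h\log(en/h)+(A+1)\log n$ in (22). Take a union bound over $h$ and over the at most $2(en/h)^h$ sets with $|T|\le h$ or $|T^c|\le h$. Apply the first bound in (22) to $S^c$ and the second to the three color classes. Their sum gives (21).

**Proof of (21) under R2.** Here $q=1$, and $w$ and $\kappa$ are bounded. Put $\bar p=p+\log n$.

*Step 1: most fitted columns are bounded.* Let $\ell_l$ be the log-likelihood of column $l$ under $\pi$, and put $W_l=\sum_ix_{\pi(i)}\varepsilon_{il}$. Then
$$\ell_l(b)-\ell_l(0)=\langle W_l,b\rangle-w\sum_iD(x_{\pi(i)}^Tb,\lambda_{il})+w\sum_iD(0,\lambda_{il}).$$
Since $\sum_i\lambda_{il}^2\le Cn$, the last sum is $O(n)$.

By (10), at least $cn$ indices satisfy $|x_{\pi(i)}^Tb|\ge\|b\|/2$. At least half of them also satisfy $|\lambda_{il}|\le C$. The middle sum is therefore at least $c_0n\|b\|$, for a constant $c_0>0$, once $\|b\|$ exceeds a constant.

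Call column $l$ *good* for $\pi$ if $\|W_l\|\le c_0n/2$, and *bad* otherwise. Every good column has a maximizer in a centered ball of fixed radius $K'$. Apply (11) with $t=Cn\log n$ and take a union bound. W.h.p., $\sum_l\|W_l\|^2\le Cn^2\log n$ for all $\pi$. So each $\pi$ has at most $C\log n$ bad columns.

*Step 2: compressing the good columns.* Fix the data and $\pi$. Choose $B$ with $L(\pi,B)\ge\hat L(\pi)-1$ whose good columns are exact maximizers. In this step, expectations refer only to auxiliary i.i.d. uniform indices $i_1,\dots,i_{n_0}\in[n]$, where $n_0=\lceil\xi n\rceil$.

For a good column and $\|b\|\le K'$, the curvature bound following (10), with radius $2K'$, gives
$$\langle\nabla\ell_l(b),b_l-b\rangle\ge\ell_l(b_l)-\ell_l(b)\ge c_2n\|b-b_l\|^2.$$
By (8) and (11), we also have
$$\frac1n\sum_i\|x_{\pi(i)}\|^2\big(y_{il}-w\psi'(x_{\pi(i)}^Tb)\big)^2\le C\bar p.\tag{23}$$

Run stochastic gradient ascent from zero, projected onto the ball of radius $K'$. At time $j$, use the pair $(x_{\pi(i_j)},y_{i_jl})$ and the step size $1/(c_2(j+1))$. The mean squared distances $\mu_j$ from the iterates to $b_l$ satisfy
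$$\mu_{j+1}\le\Big(1-\frac2{j+1}\Big)\mu_j+\frac{C\bar p}{(j+1)^2}.$$
By induction, $\mu_j\le C\bar p/j$ for $j\ge2$. Let $\tilde B$ consist of the final iterates in the good columns and agree with $B$ in the bad ones. Then
$$\mathbb E\|\tilde B-B\|_F^2\le Cm\bar p/n_0.$$

Let $R=\{i_j,\pi(i_j):j\le n_0\}$ and $\chi_i=\mathbf 1\{i\notin R\}/P(i\notin R)$. The weights $\chi_i$ take one value on $S\setminus R$ and another on $S^c\setminus R$. For large $n$, both values lie in $[1,2]$.

Let $\nabla_i$ be the gradient of $\ell_{i\pi(i)}$ at $B$ with respect to the good columns. Then $\sum_i\nabla_i=0$, so $\sum_i\chi_i\nabla_i$ has mean zero. Resampling one index changes only the weights at its old and new values and at their images under $\pi$. The Efron–Stein inequality and (23) therefore give
$$\mathbb E\Big\|\sum_i\chi_i\nabla_i\Big\|_F^2\le C\frac{n_0}n\sum_i\|\nabla_i\|_F^2\le Cn_0m\bar p.$$
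Since $\psi''$ is bounded and $\|X\|^2\le Cn$,
$$\sum_i\chi_i\ell_{i\pi(i)}(\tilde B)\ge\sum_i\chi_i\ell_{i\pi(i)}(B)+\Big\langle\sum_i\chi_i\nabla_i,\tilde B-B\Big\rangle-Cn\|\tilde B-B\|_F^2.$$
Take expectations, and use $\mathbb E\chi_i=1$, the Cauchy–Schwarz inequality and $m\bar p\le\xi^2n\log n$. It follows that some realization of the indices satisfies
$$\sum_i\chi_i\ell_{i\pi(i)}(\tilde B)\ge\hat L(\pi)-L(\mathbf I,B^\sharp)-C\xi n\log n.\tag{24}$$

*Step 3: union bound.* Consider any list of $n_0$ index pairs. Running the above iteration on this list, in every column, defines a matrix $B_0$ that depends only on the listed units.

There are $n^{2n_0}$ lists, $e^{O(\log^2n)}$ sets of at most $C\log n$ columns, and at most $2^n$ sets $T$ that avoid the listed units. So w.h.p., (22) holds for all these choices with $t=C\xi n\log n$. Also, $kp\log n\le Cp\log^2n\le C\xi n\log n$.

Given $\pi$, use its bad columns and the list from (24). Apply (22) to $\tilde B$, on $S^c\setminus R$ and on the three color classes with $R$ removed. Since $|R|\le2n_0$ and the nonzero weights lie in $[1,2]$,
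$$\sum_i\chi_i\ell_{i\pi(i)}(\tilde B)\le-\theta h+C\xi n\log n.$$
Together with (24), this proves (21). ∎
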